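# Sharp residual thresholds and optimal local complexity for generalized Levenberg–Marquardt methods under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Levenberg–Marquardt (LM) method minimizes $g(x)+h(c(x))$, where $g$ is convex, $h$ is smooth and convex, and $c$ has a Lipschitz Jacobian. Marumo, Okuno, and Takeda proved that their version converges linearly under quadratic growth if the limiting residual is small enough. We determine how small the residual must be and how fast any algorithm can converge. Both answers depend on a ratio $q$ of the residual to the growth constant. The existing guarantee requires $q<1/16$ at best.

Let $q<1$, let the dimension be unrestricted, and start near the solution set. Reducing the distance to that set by a factor $\varepsilon\le1/2$ takes $\Theta(\lceil\log(1/\varepsilon)/\log(1/q)\rceil)$ Jacobian evaluations, even for randomized algorithms that know $g$ and $h$. For deterministic algorithms and a condition number $\kappa$ above an absolute constant, it takes $\Theta(\sqrt\kappa(1-q)^{-1}\log(1/\varepsilon))$ matrix-free oracle calls. LM methods attain both bounds. For $q>1$ and $\kappa\ge4$, merely halving the distance requires a number of evaluations exponential in the dimension, however close the starting point is. For unconstrained least squares the same transition occurs at $q=2$, and at $q=3/2+\sqrt2$ if the minimizer is unique.

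## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}\ \{F(x):=g(x)+h(c(x))\},\tag{1.1}$$

with a closed convex regularizer $g$, a smooth convex loss $h:\mathbb R^n\to\mathbb R$, and a smooth map $c:\mathbb R^d\to\mathbb R^n$. Fitting a nonlinear model to noisy data under convex constraints is one instance. In such problems the loss cannot be driven to its infimum, so a nonzero residual remains at the solution.

The *generalized LM method*, or prox-linear method, obtains $x_{k+1}$ from the subproblem

$$\min_x\Big\{\bar F_{k,\mu}(x):=M_k(x)+\frac\mu2\|x-x_k\|^2\Big\},\qquad M_k(x):=g(x)+h\big(c(x_k)+\nabla c(x_k)(x-x_k)\big).\tag{1.2}$$

Marumo, Okuno, and Takeda [11] measure its cost in two ways. The *iteration complexity* counts linearizations of $c$. The *oracle complexity* counts evaluations of $c$, $h$, $\nabla h$, Jacobian-vector products, and proximal mappings of $g$.

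They also analyze the local behavior under quadratic growth with constant $\gamma$. Let $L_c$ and $L_h$ be Lipschitz constants of $\nabla c$ and $\nabla h$, let $\sigma$ bound $\nabla c$, and let $\Delta$ bound the residual $\min F-\inf g-\inf h$. Put

$$q:=\frac{L_c\sqrt{2L_h\Delta}}{\gamma},\qquad \kappa:=\frac{L_h\sigma^2}{\gamma}.\tag{1.3}$$

Their method converges quadratically when the residual vanishes. It converges linearly when $q$ is below a constant that depends on the input parameters and never exceeds $1/16$. We ask how far this restriction can be relaxed, by that method or any other, and what the two complexities are when the residual is positive.

### Our contribution

We study the task of reducing a small initial distance to the solution set by a factor $\varepsilon\le 1/2$, with no restriction on the dimensions.

- **Iteration complexity.** For $0<q<1$ and $\kappa\ge1$, the optimal number of linearizations is
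$$\Theta\left(\left\lceil\frac{\log(1/\varepsilon)}{\log(1/q)}\right\rceil\right).\tag{1.4}$$
The lower bound holds for randomized algorithms that know $g$ and $h$ completely. It uses one squared residual and a product of simplices.

- **Oracle complexity.** For $0<q<1$ and $\kappa\ge2500$, the optimal number of oracle calls for deterministic algorithms is
$$\Theta\left(\frac{\sqrt\kappa}{1-q}\log\frac1\varepsilon\right).\tag{1.5}$$
Thus acceleration applies to $\kappa$ but not to $(1-q)^{-1}$, and the two costs multiply.

- **Sharp thresholds.** For $q>1$ and $\kappa\ge4$, every randomized algorithm needs $e^{\Omega(d)}$ linearizations to halve the distance. For unconstrained least squares, dimension-free linear convergence gives way to exponential complexity at $q=2$. If the minimizer is unique, it does so at $q=3/2+\sqrt2$.

- **The existing method.** The algorithm of [11] converges linearly whenever its limiting residual gives $q<1$, for all admissible input parameters. For each $q>1$ it can converge arbitrarily slowly.

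The lower bounds must meet two opposing demands. Quadratic growth with $q<1$ rules out spurious stationary points near the solution, yet the solution has to stay hidden at every scale. We use a chain of geometrically shrinking variables, each with a concave cost on an interval. Every point with an unfinished chain contains a transition from finished to unfinished variables. The cost of this transition supplies the growth that the concave terms lack.

**Paper organization.** Section 2 discusses earlier work. Section 3 defines the problem classes and our LM method. Section 4 establishes (1.4) and (1.5), Section 5 treats the thresholds, and Section 6 concludes. The longer proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $t_+:=\max\{t,0\}$, and $\iota_C$ for the indicator function of $C$. The stationarity measure is
$$\omega(x):=\operatorname{dist}\big(0,\ \partial g(x)+\nabla c(x)^\top\nabla h(c(x))\big).$$
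We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

## 2 Comparison with existing results

Table 1 summarizes the results under quadratic growth.

| Problem class | Reference | Range of $q$ | #Iteration | #Oracle |
|---|---|---|---|---|
| General (1.1) | [11] | $q<1/16$ at best | linear rate | |
| | **This work** | $q<1$ | (1.4) | (1.5) |
| | **This work** | $q>1$ | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ |
| Least squares | **This work** | $q<2$ | linear rate | linear rate |
| | **This work** | $q>2$ | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ |
| Least squares, unique minimizer | **This work** | $q<3/2+\sqrt2$ | linear rate | linear rate |
| | **This work** | $q>3/2+\sqrt2$ | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ |

*Table 1. "Least squares" means $g=0$ and $h=\frac12\|\cdot\|^2$. The restrictions on $\kappa$ and on randomization are those stated in Section 1.*

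### 2.1 Results for least squares

Linear convergence of the Gauss–Newton method for a full-rank Jacobian and a small residual is classical [6, Sect. 10.2]. Bergou et al. [4] treat an LM method under an error bound on the residual map.

Yudin and Gasnikov [18] give upper and lower bounds on the number of linearizations for problems with a positive residual. They assume the Polyak–Łojasiewicz (PL) inequality. Their logarithmic lower bound applies to span-type methods and is derived from Yue et al. [19]. Under the PL inequality, linear convergence holds for every residual, so no threshold arises.

For $C^2$ objectives, quadratic growth implies the PL inequality near the minimizers [16]. That neighborhood depends on the individual function, whereas we seek one determined by the constants in (1.3).

### 2.2 Results for convex $h$ and weakly convex functions

Drusvyatskiy and Lewis [7] prove linear convergence of the prox-linear method from an error bound. Bai et al. [2] obtain it from quadratic growth together with further regularity conditions.

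The closest positive result is due to Liao et al. [10]. They show that quadratic growth implies the PL inequality when the growth constant dominates the weak convexity modulus, and they deduce linear convergence of the proximal point method. Our condition $q<1$ is the local form of theirs.

Hinder et al. [8] prove accelerated bounds for smooth quasar-convex functions in which the nonconvexity parameter enters without a square root, as in (1.5). Their lower bounds concern a different class.

### 2.3 Our results in comparison with previous work

The linear convergence theorem in [11, Sect. 5.2] requires $\sqrt\Delta<\gamma/(4C_1C_2)$, with $\Delta$ the limiting residual. Its constants satisfy $C_1>1+\phi$ and $C_2>L_c\sqrt{2L_h}\,(1+1/\phi)$, where $\phi=L_c\sqrt{2L_h}/\rho_{\min}$. The condition therefore forces $q<1/16$. Replacing it by $q<1$ enlarges the admissible residual by a factor of at least $256$.

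In view of [10], the sufficiency of $q<1$ is to be expected, and Theorem 4.1(a) adapts the usual proximal point argument. To our knowledge, the lower bounds, the matching oracle upper bound without extra logarithmic factors, and the two least-squares thresholds are new.

We borrow several standard tools:

- Chains, resisting oracles, and hidden directions go back to Nemirovsky and Yudin [13] and Nesterov [14]. Rotating both sides of a matrix appears in [15].
- Carmon et al. [5] combine a quadratic chain with a nonconvex separable term.
- Flat regions that hide coordinates from randomized algorithms appear in [17].
- Lemma 4.1 is a discrete form of the Modica–Mortola estimate [12].
- Algorithm 2 is a known accelerated scheme [1, 9]. Our addition is its property in Lemma 3.2.

## 3 Our generalized Levenberg–Marquardt method

### 3.1 Assumptions on problem (1.1)

All constants below are positive.

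**Assumption 1.**

(a) $g$ is proper, closed, and convex, $h$ is convex, and both are bounded below.

(b) $\nabla h$ is $L_h$-Lipschitz.

(c) $c$ is continuously differentiable. On $\operatorname{dom}g$, its Jacobian is $L_c$-Lipschitz and has norm at most $\sigma$.

**Assumption 2.**

(a) The set $X^*$ of minimizers is nonempty, and $F^*:=\min F$ satisfies $F^*-\inf g-\inf h\le\Delta$.

(b) $F(x)-F^*\ge\frac\gamma2\operatorname{dist}(x,X^*)^2$ for all $x$.

Set $s=\sqrt{2\Delta/\gamma}$ and $b=\sqrt{2\Delta/L_h}$, and replace $g,h,c$ by $g(s\,\cdot)/(2\Delta)$, $h(b\,\cdot)/(2\Delta)$, and $c(s\,\cdot)/b$. This rescaling gives

$$L_h=\gamma=1,\qquad \Delta=\tfrac12,\qquad L_c=q,\qquad \sigma^2=\kappa.\tag{3.1}$$

We use this normalization unless stated otherwise, and we assume $\kappa\ge1$. We consider three classes, each containing problems of all dimensions:

- $\mathcal P_1(q,\kappa)$ consists of the problems satisfying Assumptions 1 and 2 with (3.1).
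- $\mathcal P_2(q,\kappa)$ consists of those with $g=0$ and $h=\frac12\|\cdot\|^2$.
- $\mathcal P_3(q,\kappa)$ consists of the problems in $\mathcal P_2(q,\kappa)$ with a unique minimizer.

For $x,y\in\operatorname{dom}g$ and $w\in\mathbb R^n$,

$$\|c(y)-c(x)-\nabla c(x)(y-x)\|\le\tfrac q2\|y-x\|^2,\tag{3.2}$$

$$\|\nabla h(w)\|\le\tfrac12+\tfrac12\|\nabla h(w)\|^2\le\tfrac12+h(w)-\inf h\le1+g(x)+h(w)-F^*.\tag{3.3}$$

### 3.2 Task and oracles

An algorithm receives $q$, $\kappa$, a radius $r>0$, an accuracy $\varepsilon\in(0,1/2]$, and a point $x_0\in\operatorname{dom}g$ with $\operatorname{dist}(x_0,X^*)\le r$. It *succeeds* if its output lies within $\varepsilon r$ of $X^*$.

For iteration complexity, $g$ and $h$ are known, and one *linearization* returns $c(x)$ and $\nabla c(x)$ at any chosen $x\in\mathbb R^d$.

For oracle complexity we follow [11]. One *oracle call* returns one of $c(x)$, $\nabla c(x)u$, $\nabla c(x)^\top v$, $h(y)$, $\nabla h(y)$, and $\operatorname{prox}_{\eta g}(x)$, for arguments chosen by the algorithm. Other computation is free in both models.

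### 3.3 Algorithm

Let $\bar q:=q(1+2r^2)$. For $\beta>0$, let $S_k(\beta)$ be the set of $x\in\operatorname{dom}g$ such that

$$2\beta\Big(M_k(x)+\frac{\bar q}2\|x-x_k\|^2-M_k(y)\Big)\le\|x_k-y\|^2-\|x-y\|^2\qquad\forall y\in\operatorname{dom}g.\tag{3.4}$$

By strong convexity, the exact solution of (1.2) with $\mu=\bar q$ belongs to $S_k(1/\bar q)$.

> **Algorithm 1** (LM method). For $k=0,1,\dots$, find $x_{k+1}\in S_k(\beta)$ for some $\beta\ge1/3$.

Condition (3.4) holds for all $y$ at once and has no error term. It can therefore be applied to whichever minimizer is nearest.

**Lemma 3.1.** *Consider a problem in $\mathcal P_1(q,\kappa)$ with $\bar q<1$, and let $R_k:=\operatorname{dist}(x_k,X^*)$. If $R_k\le r$ and $x_{k+1}\in S_k(\beta)$ with $\beta\ge1/3$, then*
$$R_{k+1}^2\le\frac{1+\beta\bar q}{1+\beta}R_k^2 .$$

*Proof.* Let $x^*\in X^*$ be nearest to $x_k$. By (3.3), $\|\nabla h(c(x^*))\|\le1$. Smoothness of $h$ and (3.2) give
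$$M_k(x^*)\le F^*+\tfrac q2R_k^2+\tfrac{q^2}8R_k^4\le F^*+\tfrac{\bar q}2R_k^2 .$$
Put $s:=\|x_{k+1}-x_k\|^2$ and $m:=M_k(x_{k+1})+\bar qs/2-F^*$. Taking $y=x^*$ in (3.4) yields
$$2\beta m+R_{k+1}^2\le(1+\beta\bar q)R_k^2.\tag{3.5}$$
In particular, $m\le2r^2$.

Let $w:=c(x_k)+\nabla c(x_k)(x_{k+1}-x_k)$. By (3.3), $\|\nabla h(w)\|\le1+m-\bar qs/2$. As in the descent lemma of [11], the negative term absorbs the fourth-order error:
$$F(x_{k+1})-M_k(x_{k+1})\le\frac{qs}2\Big(\|\nabla h(w)\|+\frac{qs}4\Big)\le\frac{qs}2(1+2r^2)=\frac{\bar qs}2 .$$
Hence $m\ge F(x_{k+1})-F^*\ge R_{k+1}^2/2$. Substituting this into (3.5) proves the claim. ∎

### 3.4 Accelerated method for subproblem

Write $\bar F_{k,2}=H+G$, where
$$H(x):=h\big(c(x_k)+\nabla c(x_k)(x-x_k)\big),\qquad G(x):=g(x)+\|x-x_k\|^2 .$$
The function $H$ is convex with a $\kappa$-Lipschitz gradient. Let $a_t:=t/(2\kappa)$ and $A_t:=t(t+1)/(4\kappa)$.

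> **Algorithm 2** (accelerated method). Set $\bar x_0=z_0=x_k$ and $T=\lceil4\sqrt\kappa\rceil$. For $t=1,\dots,T$:
>
> 1. $y_t=(A_{t-1}\bar x_{t-1}+a_tz_{t-1})/A_t$.
> 2. $z_t=\operatorname{argmin}_z\big\{a_t\big(\langle\nabla H(y_t),z\rangle+G(z)\big)+\frac{1+2A_{t-1}}2\|z-z_{t-1}\|^2\big\}$.
> 3. $\bar x_t=(A_{t-1}\bar x_{t-1}+a_tz_t)/A_t$.
>
> Return $\bar x_T$.

Once $c(x_k)$ is known, each pass uses two Jacobian-vector products, one gradient of $h$, and one proximal mapping of $g$.

**Lemma 3.2.** *If $\bar q\le1$, the output of Algorithm 2 belongs to $S_k(\beta)$ for some $\beta\ge1/3$.*

*Proof.* See Appendix A. ∎

## 4 Iteration and oracle complexity

### 4.1 Upper bounds

**Theorem 4.1** (Upper bounds). *Suppose that $\bar q=q(1+2r^2)<1$. On $\mathcal P_1(q,\kappa)$ the following hold.*

*(a) Algorithm 1 with exact solutions of (1.2) and $\mu=\bar q$ succeeds after $\lceil4\log(1/\varepsilon)/\log(1/\bar q)\rceil$ linearizations.*

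*(b) Algorithm 1 with Algorithm 2 succeeds after*
$$\big(1+4\lceil4\sqrt\kappa\rceil\big)\Big\lceil\frac8{1-\bar q}\log\frac1\varepsilon\Big\rceil$$
*oracle calls.*

*Proof.* Apply Lemma 3.1 inductively. In (a), each iteration multiplies $R_k^2$ by at most $2\bar q/(1+\bar q)\le\sqrt{\bar q}$. In (b), Lemma 3.2 bounds this factor by $1-(1-\bar q)/4$. ∎

### 4.2 Lower bounds

The first lower bound allows unlimited work with $g$ and $h$ between linearizations.

**Theorem 4.2** (Iteration complexity). *Let $0<q\le1$, $\kappa\ge1$, and $0<r\le1/2$. Suppose that a randomized algorithm uses at most $T$ linearizations and succeeds with probability at least $1/2$ on every problem in $\mathcal P_1(q,\kappa)$. Then*
$$\Big(\frac q{2-q}\Big)^T\le\varepsilon .$$
*This remains true if the class is restricted to problems with $n=1$, $h(y)=y^2/2$, a unique minimizer, and $g$ the indicator of a product of simplices.*

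*Proof.* See Appendix B.1. ∎

For $q=1$ no finite $T$ satisfies this inequality. Dimension-free guarantees thus fail already at the threshold.

The second lower bound rests on an estimate of the cost of a transition in a chain.

**Lemma 4.1.** *Let $w\ge3$, $0<\tau<1$, $s_0=0$, and $s_1,\dots,s_K\in[0,1]$. Then*
$$\sum_{k=1}^K\tau^{2k}\Big(s_k^2(1-s_k)^2+w^2(s_k-s_{k-1})^2\Big)\ge\frac{w(1-\tau^2)}4\sum_{k=1}^K\tau^{2k}s_k^2 .$$

*Proof.* Let $W(s):=3s^2-2s^3$. On $[0,1]$ we have $W(s)\ge s^2$, $W'(s)=6s(1-s)$, and $|W''|\le6$. Hence, for $s,s'\in[0,1]$,
$$\begin{aligned}W(s)-W(s')&\le6s(1-s)|s-s'|+3(s-s')^2\\&\le\tfrac3ws^2(1-s)^2+3(w+1)(s-s')^2\\&\le\tfrac4w\big(s^2(1-s)^2+w^2(s-s')^2\big).\end{aligned}$$
Since $W(s_0)=0$, summation by parts gives
$$\sum_{k=1}^K\tau^{2k}\big(W(s_k)-W(s_{k-1})\big)\ge(1-\tau^2)\sum_{k=1}^K\tau^{2k}W(s_k).$$
Combining the two inequalities proves the lemma. ∎

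**Theorem 4.3** (Oracle complexity). *Let $0<q<1$, $\kappa\ge2500$, and $0<r\le1$. If a deterministic algorithm succeeds on every problem in $\mathcal P_1(q,\kappa)$ with at most $T$ oracle calls, then*
$$T\ge\frac{\sqrt\kappa}{24(1-q)}\log\frac1\varepsilon .$$
*This remains true if the class is restricted to problems with $h=\frac12\|\cdot\|^2$, a quadratic map $c$, a unique minimizer, and $g$ the indicator of a rotated box.*

*Proof.* See Appendix B.2. ∎

**Corollary 4.1.** *Let $0<q<1$ and $0<r\le\frac12\sqrt{1-q}$. The iteration complexity of $\mathcal P_1(q,\kappa)$, deterministic or randomized, is (1.4). If $\kappa\ge2500$, its deterministic oracle complexity is (1.5). The hidden constants are absolute.*

*Proof.* We have $\bar q\le q(3-q)/2\le\sqrt q$. Therefore $\log(1/\bar q)\ge\frac12\log(1/q)$ and $1-\bar q\ge(1-q)/2$. Also $q/(2-q)\ge q^2$. Now apply Theorems 4.1–4.3. ∎

## 5 Sharp thresholds under quadratic growth

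Define
$$q_1:=1,\qquad q_2:=2,\qquad q_3:=\tfrac32+\sqrt2 .$$

### 5.1 Thresholds for all algorithms

For least squares, the convex part of the curvature is almost constant near a solution. This extends the range of $q$ in which growth implies a PL inequality.

**Lemma 5.1.** *Let Assumption 1 hold with $L_h=1$, $L_c=q$, and $\sigma^2=\kappa$. Let $x^*$ be stationary with $\|\nabla h(c(x^*))\|\le1$. Let $x\in\operatorname{dom}g$ and $R:=\|x-x^*\|$ satisfy $F(x)-F(x^*)\ge R^2/2$. Suppose that one of the following holds:*

1. *$q<q_1$;*
2. *$g=0$, $h=\frac12\|\cdot\|^2$, and $q<q_2$;*
3. *$g=0$, $h=\frac12\|\cdot\|^2$, $q<q_3$, and $F(x^*+\sqrt2(x-x^*))-F(x^*)\ge R^2$.*

*Then there are $\bar R,C>0$, depending only on $q$ and $\kappa$, such that $R\le\bar R$ implies $F(x)-F(x^*)\le C\omega(x)^2$.*

*Proof.* See Appendix C.1. ∎

**Theorem 5.1** (Sharp thresholds). *Let $i\in\{1,2,3\}$ and $\kappa\ge4$.*

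*(a) If $q<q_i$, there are $r_0,C>0$, depending only on $q$ and $\kappa$, with the following property. For every $r\le r_0$, a deterministic algorithm succeeds on $\mathcal P_i(q,\kappa)$ within $C\log(1/\varepsilon)$ oracle calls.*

*(b) If $q>q_i$, there are $r_0,\nu>0$, depending only on $q$ and $i$, with the following property. Let $r\le r_0$, $d\ge2$, and $\varepsilon=1/2$. For every randomized algorithm using at most $T$ linearizations, some $d$-dimensional problem in $\mathcal P_i(q,\kappa)$ limits its success probability to $2(T+1)e^{-\nu d}$.*

*Proof.* See Appendix C.2. ∎

### 5.2 Threshold for the method of Marumo, Okuno, and Takeda

In this subsection we return to general constants. Algorithm 1 of [11] takes $\theta\in(0,1)$, $\rho_{\min}>0$, a backtracking factor, and lower bounds $g^*\le\inf g$ and $h^*\le\inf h$. Put $\Delta_k:=F(x_k)-g^*-h^*$ and $u_k:=x_{k+1}-x_k$. Under Assumption 1, its iterates satisfy the following for some constant $\rho_{\max}$ [11, Sects. 3.3, 4.1, 4.2]:

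$$\rho_{\min}\sqrt{\Delta_k}\le\mu_k\le\rho_{\max}\sqrt{\Delta_k},\qquad\operatorname{dist}\big(0,\partial\bar F_{k,\mu_k}(x_{k+1})\big)\le\theta\mu_k\|u_k\|,\tag{5.1}$$

$$F(x_{k+1})\le F(x_k)-\tfrac{1-\theta}2\mu_k\|u_k\|^2,\tag{5.2}$$

$$\omega(x_{k+1})\le\big((1+\theta)\mu_k+L_c\sqrt{2L_h\Delta_k}\big)\|u_k\|+\tfrac12L_cL_h\sigma\|u_k\|^2.\tag{5.3}$$

Let $F_\infty$ and $\Delta_\infty$ be the limits of $F(x_k)$ and $\Delta_k$. Let $X_\infty$ be the closed set of stationary points with value at most $F_\infty$. In place of Assumption 2, [11] assumes that $X_\infty\ne\emptyset$ and that

$$\tfrac\gamma2\operatorname{dist}(x,X_\infty)^2\le F(x)-F_\infty\tag{5.4}$$

at $x=x_k$ for all large $k$.

**Theorem 5.2** (Linear convergence). *Suppose that Assumption 1 and this growth condition hold, with $\Delta_\infty>0$. Define $q$ by (1.3) with $\Delta=\Delta_\infty$. Then $F(x_k)$ converges Q-linearly and $(x_k)$ converges in each of the following cases:*

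1. *$q<q_1$;*
2. *$g=0$, $h=\frac12\|\cdot\|^2$, $L_h=1$, and $q<q_2$;*
3. *$g=0$, $h=\frac12\|\cdot\|^2$, $L_h=1$, $q<q_3$, $X_\infty$ is a single point, and (5.4) holds on a neighborhood of it.*

*Proof.* Normalize as in (3.1), and let $\delta_k:=F(x_k)-F_\infty$. Every $x^*\in X_\infty$ satisfies $\|\nabla h(c(x^*))\|^2\le2\Delta_\infty=1$. By (5.4), $\operatorname{dist}(x_k,X_\infty)\to0$. Lemma 5.1, applied with a nearest point of $X_\infty$, gives $\delta_k\le C\omega(x_k)^2$ for large $k$.

By (5.1), $\mu_k$ stays between two positive constants. Thus (5.2) gives $u_k\to0$, and (5.2)–(5.3) give $\omega(x_{k+1})^2\le C'(\delta_k-\delta_{k+1})$ for some $C'$. Consequently,
$$\delta_{k+1}\le\frac{CC'}{1+CC'}\,\delta_k$$
for large $k$. Finally, $\|u_k\|=O(\sqrt{\delta_k})$ is summable. ∎

The constant in the first case cannot be increased, even in one dimension and without spurious stationary points.

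**Theorem 5.3** (Arbitrarily slow convergence). *Let $q>1$, and let $(\varepsilon_k)$ be any positive sequence tending to zero. There are a problem with $d=n=1$ and a starting point with the following properties.*

*(a) Assumptions 1 and 2 hold with $L_c=L_h=\sigma=1$, $\Delta=1/2$, and $\gamma=1/q$. The only stationary point is $0$.*

*(b) Every run of Algorithm 1 of [11] with $g^*=h^*=0$ satisfies $x_k\to0$, $\Delta_\infty=1/2$, and $x_k\ge\varepsilon_k$ for all large $k$.*

*Proof.* See Appendix C.3. ∎

## 6 Conclusion

The small-residual condition of [11] can be relaxed to $2L_c^2L_h\Delta<\gamma^2$, and no algorithm has a dimension-free local guarantee beyond that range. Within it, LM methods attain the optimal iteration complexity up to absolute constants. For large $\kappa$, they also attain the optimal deterministic oracle complexity. Unconstrained least squares has the larger thresholds $2$ and $3/2+\sqrt2$.

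We have not determined the exact constants in (1.4) and (1.5), or the randomized oracle complexity. For the two least-squares classes, the optimal rates below the thresholds and the behavior exactly at them are also left open.

## References

1. A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 2006.
2. Y. Bai, J. Duchi, and S. Mei. Proximal algorithms for constrained composite optimization, with applications to solving low-rank SDPs. arXiv:1903.00184, 2019.
3. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
4. E. Bergou, Y. Diouane, and V. Kungurtsev. Convergence and complexity analysis of a Levenberg–Marquardt algorithm for inverse problems. *J. Optim. Theory Appl.* 185, 2020.
5. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185, 2021.
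6. J. E. Dennis and R. B. Schnabel. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. SIAM, 1996.
7. D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* 43, 2018.
8. O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
9. A. Gasnikov and Y. Nesterov. Universal method for stochastic composite optimization problems. *Comput. Math. Math. Phys.* 58, 2018.
10. F.-Y. Liao, L. Ding, and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. *L4DC*, 2024.
11. N. Marumo, T. Okuno, and A. Takeda. Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016.
12. L. Modica and S. Mortola. Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital. B* 14, 1977.
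13. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
15. Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.
16. Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
17. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
18. N. Yudin and A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
19. P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

## Appendix A Proof for Section 3

*Proof of Lemma 3.2.* Write $\bar F:=\bar F_{k,2}$, let $x^+$ be its minimizer, and let $l_t$ be the tangent affine function of $H$ at $y_t$. We have $\bar x_t-y_t=a_t(z_t-z_{t-1})/A_t$ and $\kappa a_t^2\le A_t$. Smoothness and convexity therefore give
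$$A_t\bar F(\bar x_t)\le A_{t-1}\bar F(\bar x_{t-1})+a_t(l_t+G)(z_t)+\tfrac12\|z_t-z_{t-1}\|^2 .$$
The objective in step 2 is $(1+2A_t)$-strongly convex, and $l_t\le H$. Thus, for all $y\in\operatorname{dom}g$,
$$a_t(l_t+G)(z_t)+\tfrac12\|z_t-z_{t-1}\|^2+\tfrac{1+2A_t}2\|z_t-y\|^2\le a_t\bar F(y)+\tfrac{1+2A_{t-1}}2\|z_{t-1}-y\|^2 .$$
Adding these inequalities and telescoping yields
$$A_t\big(\bar F(\bar x_t)-\bar F(y)\big)+\tfrac{1+2A_t}2\|z_t-y\|^2\le\tfrac12\|x_k-y\|^2.\tag{A.1}$$

Insert $\bar F(y)=M_k(y)+\|x_k-y\|^2$ and $\bar F(\bar x_t)\ge\bar F(x^+)$ to obtain
$$\frac{2A_t}{1+2A_t}\big(\bar F(x^+)-M_k(y)\big)\le\|x_k-y\|^2-\|z_t-y\|^2 .$$
Since $\bar x_T=\sum_{t=1}^T(a_t/A_T)z_t$, averaging gives
$$2\beta\big(\bar F(x^+)-M_k(y)\big)\le\|x_k-y\|^2-\|\bar x_T-y\|^2,\qquad\beta:=\sum_{t=1}^T\frac{a_t}{A_T}\frac{A_t}{1+2A_t}.\tag{A.2}$$
The function $A/(1+2A)$ is increasing and $A_T\ge4$, so
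$$\beta\ge\frac14\int_0^4\frac{A\,dA}{1+2A}=\frac12-\frac{\log9}{16}>\frac13 .$$

Strong convexity and (A.1) with $y=x^+$ give
$$\|\bar x_T-x^+\|^2\le\bar F(\bar x_T)-\bar F(x^+)\le\tfrac18\|x_k-x^+\|^2 .$$
It follows that $\|x_k-x^+\|\le2\|\bar x_T-x_k\|$. Hence
$$\bar F(x^+)\ge\bar F(\bar x_T)-\tfrac12\|\bar x_T-x_k\|^2\ge M_k(\bar x_T)+\tfrac{\bar q}2\|\bar x_T-x_k\|^2 .$$
Substitution into (A.2) gives (3.4). ∎

## Appendix B Proofs for Section 4

Both constructions start at $x_0=0$. They use weights $\xi_k:=\xi_0\tau^k$, where $0<\tau<1$ and $\xi_0$ is chosen so that $\sum_{k=1}^K\xi_k^2=r^2$. If $\tau^T>\varepsilon$, then for sufficiently large $K>T$,

$$\sum_{k=T+1}^K\xi_k^2=r^2\,\frac{\tau^{2T}-\tau^{2K}}{1-\tau^{2K}}>\varepsilon^2r^2.\tag{B.1}$$

### B.1 Proof of Theorem 4.2

Suppose that $(q/(2-q))^T>\varepsilon$. Choose $\tau\in[q/2,\,q/(2-q))$ with $\tau^T>\varepsilon$, and choose $K$ satisfying (B.1). We will select a small $\eta>0$ and then a large integer $m$.

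**The instances.** Write $x\in\mathbb R^{Km}$ as $K$ blocks of length $m$, and let
$$P:=\Big\{x\ge0:\ \sum_{j=1}^mx_{k,j}\le\xi_k\ \text{ for }k=1,\dots,K\Big\}.$$
All points of $P$ have norm at most $r$. Given indices $j_1,\dots,j_K$, put $t_k(x):=x_{k,j_k}$, $t_0:=\xi_0$, and $t_{K+1}:=0$. Let $x^*$ be the vertex of $P$ with $t_k(x^*)=\xi_k$ for $1\le k\le K$. Define
$$f(x):=\frac q2\|x\|^2-\frac q4\sum_{k=1}^{K+1}\big(t_{k-1}(x)+t_k(x)-\eta\big)_+^2.\tag{B.2}$$
The value $f^*:=f(x^*)$ does not depend on the indices. Set
$$g:=\iota_P,\qquad h(y):=\tfrac12y^2,\qquad c(x):=1+\chi(\|x\|/r)\big(f(x)-f^*\big).$$

**Smoothness.** The subtracted term in (B.2) is convex with a $2q$-Lipschitz gradient. Hence $\nabla f$ is $q$-Lipschitz. On $P$ we have $\nabla c=\nabla f$. Moreover, $\|\nabla f(0)\|\le q\xi_0/2\le qr/(2\tau)\le r$, so $\|\nabla c\|\le2r\le\sqrt\kappa$ on $P$.

**Growth.** We claim that, for small $\eta$,
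$$2\big(f(x)-f^*\big)-\|x-x^*\|^2\ge0\qquad\forall x\in P.\tag{B.3}$$
The left side is concave because $q\le1$, so it suffices to check the vertices.

First let $\eta=0$. On $P$, up to an additive constant,
$$2f(x)=q\Big(\|x\|^2-\sum_{k=1}^Kt_k^2\Big)-q\sum_{k=1}^Kt_{k-1}t_k .$$
For a vertex $x\ne x^*$, let $S\neq\emptyset$ be the set of blocks in which it differs from $x^*$. Let $S'\subseteq S$ consist of those blocks in which $x$ is nonzero. Then
$$2(f(x)-f^*)\ge q\sum_{k\in S'}\xi_k^2+\frac q\tau\sum_{k\in S}\xi_k^2,\qquad\|x-x^*\|^2=\sum_{k\in S}\xi_k^2+\sum_{k\in S'}\xi_k^2 .$$
The left side of (B.3) is therefore at least $(q/\tau-2+q)\sum_{k\in S}\xi_k^2>0$.

Its value at a vertex depends only on $(S,S')$ and $\eta$, and is continuous in $\eta$. We can thus fix $\eta>0$, independently of $m$, so that (B.3) holds. By (B.1), we may also require
$$\sum_{k>T}(\xi_k-\eta/2)_+^2>\varepsilon^2r^2.\tag{B.4}$$

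On $P$ we now have $F(x)-\frac12\ge f(x)-f^*\ge\frac12\|x-x^*\|^2$. The problem belongs to $\mathcal P_1(q,\kappa)$, its unique minimizer is $x^*$, and $\|x^*\|=r$.

**Information.** Draw the indices independently and uniformly, and fix the random seed of the algorithm. Regard the output as query $T+1$.

Consider a simulated run in which query $i$ is answered after deleting all summands with $k>i$ from (B.2), leaving $f^*$ unchanged. That answer depends only on $j_1,\dots,j_i$. Hence the simulated query $x^{(i)}$ is independent of $j_i,\dots,j_K$.

Call query $i$ *bad* if $\|x^{(i)}\|<2r$ and $t_k(x^{(i)})\ge\eta/2$ for some $k\ge i$. A vector of norm below $2r$ has at most $16r^2/\eta^2$ entries of size at least $\eta/2$. The probability that some query is bad is therefore at most
$$\frac{16(T+1)Kr^2}{\eta^2m},$$
which is below $1/2$ for large $m$.

If no query is bad, the deleted summands affect neither values nor derivatives at the queries. The simulated and actual runs then coincide. The output either has norm at least $2r$, or has $t_k<\eta/2$ for all $k>T$. In the first case its distance from $x^*$ is at least $r$, and in the second it exceeds $\varepsilon r$ by (B.4). Averaging over the seed shows that some instance has success probability below $1/2$, a contradiction. ∎

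### B.2 Proof of Theorem 4.3

Let $w:=\sqrt\kappa/3$, and define $\tau\in(0,1)$ by
$$1-\tau^2=\frac{8(1-q)}w=\frac{24(1-q)}{\sqrt\kappa}\le\frac12 .$$
Then $\log(1/\tau)\le1-\tau^2$. If $T$ is below the stated bound, it follows that $\tau^T>\varepsilon$. Choose $K$ satisfying (B.1).

**The instances.** Let $u_1,\dots,u_K\in\mathbb R^d$ and $v_1,\dots,v_K\in\mathbb R^{n-1}$ be orthonormal families. Put $t_k(x):=\langle u_k,x\rangle$ and $t_0:=\xi_0$. Define
$$B:=\Big\{\sum_{k=1}^K\alpha_ku_k:\ 0\le\alpha_k\le\xi_k\Big\},\qquad g:=\iota_B,\qquad h:=\tfrac12\|\cdot\|^2,$$
$$c(x):=\Big(1+\frac q2\big(r^2-\|x\|^2\big),\ \ w\sum_{k=1}^K\big(\tau t_{k-1}(x)-t_k(x)\big)v_k\Big).$$
The Jacobian is $q$-Lipschitz. On $B$, its squared norm is at most $q^2r^2+4w^2\le\kappa$. The point $x^*:=\sum_k\xi_ku_k$ satisfies $\|x^*\|=r$ and $F(x^*)=1/2$.

**Growth.** For $x\in B$, put $s_k:=1-t_k(x)/\xi_k\in[0,1]$, so that $s_0=0$. Then
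$$r^2-\|x\|^2=\sum_{k=1}^K\xi_k^2s_k(2-s_k),\qquad\tau t_{k-1}-t_k=\xi_k(s_k-s_{k-1}).$$
For $s\in[0,1]$, both $2s(1-s)$ and $s^2$ are at least $s^2(1-s)^2$. Hence
$$qs(2-s)=\big[2qs(1-s)+(1-q)s^2\big]+(2q-1)s^2\ge s^2(1-s)^2+(2q-1)s^2 .$$
Using this and Lemma 4.1, we obtain
$$\begin{aligned}2F(x)-1&\ge\sum_{k=1}^K\xi_k^2\Big(qs_k(2-s_k)+w^2(s_k-s_{k-1})^2\Big)\\&\ge\Big(2q-1+\frac{w(1-\tau^2)}4\Big)\sum_{k=1}^K\xi_k^2s_k^2=\|x-x^*\|^2 .\end{aligned}$$
Thus the problem belongs to $\mathcal P_1(q,\kappa)$ and has the unique minimizer $x^*$.

**Information.** Take $d=K+2T+2$ and $n=K+T+2$. When call $i$ is made, choose $u_i$ and $v_i$ orthogonal to their predecessors and to all vector arguments of calls $1,\dots,i$ in the corresponding space. For arguments in $\mathbb R^n$, use their last $n-1$ entries. After the algorithm stops, choose the remaining vectors in the same way, with the remaining $u_k$ also orthogonal to the output.

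The arguments of call $i$ are then orthogonal to $u_k$ and $v_k$ for every $k\ge i$. This has the following consequences for that call:

- In $c(x)$ and $\nabla c(x)u$, the coefficient of $v_k$ vanishes for $k>i$.
- In $\nabla c(x)^\top v$, only summands with $k<i$ contribute.
- The proximal mapping is the projection onto $B$, which clips each $t_k(x)$ to $[0,\xi_k]$. It involves only $u_1,\dots,u_{i-1}$.

The function $h$ does not depend on these vectors. Every answer is therefore determined by the vectors already chosen, and the run is consistent with the final instance. The output is orthogonal to $u_{T+1},\dots,u_K$. By (B.1), it lies farther than $\varepsilon r$ from $x^*$, a contradiction. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Assume $R>0$ and write $\omega:=\omega(x)$. In case $i$, fix $\tilde q\in(q,q_i)$. For small $R$,
$$q\|\nabla h(c(x))\|\le q(1+\sqrt\kappa R)\le\tilde q .$$
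Convexity of $g$ and $h$, together with (3.2), gives
$$F(x)-F(x^*)\le\omega R+\tfrac{\tilde q}2R^2.\tag{C.1}$$
It therefore suffices to bound $\omega/R$ below by a positive constant.

**Case 1.** The growth hypothesis and (C.1) give $\omega\ge(1-\tilde q)R/2$.

**Cases 2 and 3.** Let
$$y(t):=c\big(x^*+t(x-x^*)/R\big),\qquad\varphi(t):=\tfrac12\|y(t)\|^2-F(x^*),\qquad a:=\|y'(0)\|^2 .$$
Almost everywhere, $\varphi''=\|y'\|^2+\langle y,y''\rangle$. We have $\|y(0)\|\le1$, $\|y'\|\le\sqrt\kappa$, and $\|y''\|\le q$. For $R$ small in terms of $q$ and $\kappa$, it follows that $|\varphi''-a|\le\tilde q$ almost everywhere on $[0,\sqrt2R]$.

Since $\varphi'(0)=0$ and $\varphi'(R)\le\omega$,
$$\varphi'(t)\le\omega+\min\{(\tilde q+a)t,\ (\tilde q-a)(R-t)\},\qquad0\le t\le R .$$
If $a\ge\tilde q$, then $R^2/2\le\varphi(R)\le\omega R$, and we are done. Otherwise put $\alpha:=a/\tilde q\in[0,1)$. Integration gives
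$$\varphi(R)\le\omega R+\tfrac14\tilde q(1-\alpha^2)R^2.\tag{C.2}$$
In case 2, this yields $\omega\ge(2-\tilde q)R/4$.

In case 3, let $m:=(\sqrt2-1)^2$. Continue (C.2) from $R$ to $\sqrt2R$ using $\varphi''\le\tilde q(1+\alpha)$:
$$R^2\le\varphi(\sqrt2R)\le\sqrt2\,\omega R+\frac{\tilde qR^2}2\Big(\frac{1-\alpha^2}2+(1+\alpha)m\Big).$$
The last bracket is largest at $\alpha=m$, where it equals $(1+m)^2/2=2/q_3$. Hence $\sqrt2\,\omega\ge(1-\tilde q/q_3)R$. ∎

### C.2 Proof of Theorem 5.1

**Part (a).** For $i=1$, use Theorem 4.1(b).

For $i=2,3$, run gradient descent with step size $1/L$, where $L:=\kappa+4q$. On any segment where $\|c\|\le4$, the gradient of $F$ is $L$-Lipschitz. Choose $r_0$ with $Lr_0^2\le\min\{\bar R^2,3\}$, where $\bar R$ comes from Lemma 5.1. Then $\|c\|\le1+\sqrt3$ on the segment from $x_0$ to a nearest minimizer, so $F(x_0)-F^*\le Lr^2/2$.

Every point with $F\le F(x_0)$ therefore lies within $\bar R$ of $X^*$ and has $\|c\|\le2$. Along a gradient step from such a point, $c$ changes by at most $2\kappa/L\le2$. The step thus decreases $F$ by at least $\omega^2/(2L)$. By Lemma 5.1, this is at least $(F-F^*)/(2LC)$. The function gap decreases geometrically, and quadratic growth gives the claim.

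**Part (b).** We hide a one-dimensional profile along a random direction. Put $\lambda:=q_i$ and choose $a$, $b$, $Z$, and $I$ as follows.

| $i$ | $a$ | $b$ | $Z$ | $I$ |
|---|---|---|---|---|
| 1 | $0$ | $1$ | $\{-1,1\}$ | $[-1,1]$ |
| 2 | $0$ | $1/2$ | $\{-1,1\}$ | $\mathbb R$ |
| 3 | $1/2$ | $2-\sqrt2$ | $\{1\}$ | $\mathbb R$ |

*The profile.* Let $Q(t):=2\lambda\int_0^t\min\{s_+,b\}\,ds$. For $0\le\eta\le1/100$, put $\psi_\eta(t):=Q(|t|-\eta)$ if $i=1,2$, and $\psi_\eta(t):=Q(t-\eta)$ if $i=3$. Define
$$\varphi_\eta(t):=\tfrac{a+\lambda}2t^2-\psi_\eta(t)+C_\eta,$$
with $C_\eta$ chosen so that $\varphi_\eta(1)=0$. Let $D(t):=\operatorname{dist}(t,Z)$. We first check that $\varphi_0\ge D^2/2$ on $I$.

- For $i=1$, we have $\varphi_0(t)-D(t)^2/2=|t|(1-|t|)\geq0$.
- For $i=2,3$, we have $2\lambda b=a+\lambda\ge2$, so $\varphi_0(t)=\frac{a+\lambda}2(t-1)^2$ for $t\ge b$. On $[0,b]$, the function $\varphi_0-D^2/2$ is concave. It is nonnegative at both endpoints, because $\varphi_0(0)$ equals $1/2$ for $i=2$ and $1/\sqrt2$ for $i=3$.
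- For $i=2$, negative $t$ follows by symmetry. For $i=3$ and $t\le0$,
$$\varphi_0(t)-\tfrac12(1-t)^2=\tfrac{1+\sqrt2}2\big(t+\sqrt2-1\big)^2\ge0 .$$

The difference $\varphi_\eta-\varphi_0$ is $2\lambda\eta$-Lipschitz and vanishes on $Z$. Where $D\ge1/4$, its absolute value is therefore at most $24\eta D^2$. Where $D<1/4$, it vanishes for $i=2,3$. For $i=1$ it is dominated there by the slack $|t|(1-|t|)\ge3D/4$. Thus, with $\Lambda:=(1-48\eta)^{-1}$,
$$\Lambda\varphi_\eta\ge D^2/2\quad\text{on }I.\tag{C.3}$$
In particular, $C_\eta=\varphi_\eta(0)>0$.

*The instances.* For a unit vector $u\in\mathbb R^d$ and $N\ge7$, define
$$f(x):=\tfrac\lambda2\|x\|^2+C_\eta-\chi(\|x\|/N)\,\psi_\eta(\langle u,x\rangle).$$
We have $0\le\psi_\eta''\le2\lambda$ almost everywhere, $|\psi_\eta'|\le4$, and $|\psi_\eta(t)|\le4|t|$. The product rule gives $\|\nabla^2f\|\le\lambda+C_0/N$ almost everywhere, for an absolute constant $C_0$.

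Since $q>\lambda$, we can fix $\eta>0$ and $N$, depending only on $q$ and $i$, such that
$$\Lambda(\lambda+C_0/N)<q,\qquad\Lambda(a+\lambda)<4 .$$
Let $h:=\frac12\|\cdot\|^2$ and $x_0:=0$. Let $g$ be the indicator of the ball of radius $r$ about the origin if $i=1$, and $g:=0$ otherwise. Set
$$c(x):=\big(\sqrt{\Lambda a}\,x,\ c_0(x)\big),\qquad c_0(x):=\sqrt{1+2\Lambda r^2f(x/r)} .$$

*Smoothness.* Almost everywhere,
$$\nabla^2c_0(x)=\frac{\Lambda(\nabla^2f)(x/r)-\nabla c_0(x)\nabla c_0(x)^\top}{c_0(x)} .$$
For $\|x\|\le2Nr$, we have $c_0=1+O(r^2)$ and $\|\nabla c_0\|=O(r)$, uniformly in $d$ and $u$. For $\|x\|\ge2Nr$, we have $c_0^2=1+2\Lambda r^2C_\eta+\Lambda\lambda\|x\|^2$, so both $\|\nabla c_0\|^2$ and $\|\nabla^2c_0\|$ are at most $\Lambda\lambda$. Hence, for all sufficiently small $r$, the map $c$ is well defined, $\nabla c$ is $q$-Lipschitz, and $\|\nabla c\|^2\le4$.

*Growth.* On $\operatorname{dom}g$,
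$$F(x)=\tfrac12+\Lambda r^2\Phi(x/r),\qquad\Phi(x):=\tfrac a2\|x\|^2+f(x).$$
For $\|x\|\le N$ and $t:=\langle u,x\rangle\in I$, (C.3) gives
$$\Lambda\Phi(x)=\Lambda\varphi_\eta(t)+\Lambda\tfrac{a+\lambda}2\|x-tu\|^2\ge\tfrac12\operatorname{dist}(x,Zu)^2 .$$
The region $\|x\|\ge N$ matters only for $i=2,3$. There $\psi_\eta(t)\le(a+\lambda)\|x\|$, and so
$$\Phi(x)\ge\|x\|^2-2\|x\|\ge\tfrac12(\|x\|+1)^2\ge\tfrac12\operatorname{dist}(x,Zu)^2 .$$
Thus $X^*=rZu$, $F^*=1/2$, $\operatorname{dist}(x_0,X^*)=r$, and the problem belongs to $\mathcal P_i(q,\kappa)$.

*Information.* Draw $u$ uniformly from the unit sphere. A linearization at $x$ equals that of the map obtained by deleting $\psi_\eta$, unless
$$\|x\|\le2Nr\quad\text{and}\quad|\langle u,x\rangle|\ge\eta r.\tag{C.4}$$
That map does not depend on $u$. Every point within $r/2$ of $X^*$ also satisfies (C.4).

For a fixed unit vector $v$, the spherical cap bound states that $\Pr(|\langle u,v\rangle|\ge s)\le2e^{-ds^2/2}$ [3, Lemma 2.2]. A fixed $x$ therefore satisfies (C.4) with probability at most $2e^{-\nu d}$, where $\nu:=\eta^2/(8N^2)$.

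Fix the random seed and run the algorithm on the map without $\psi_\eta$. Its $T$ queries and its output are independent of $u$. Unless one of these points satisfies (C.4), the actual run is identical and fails. A union bound, followed by averaging over the seed, completes the proof. ∎

### C.3 Proof of Theorem 5.3

Choose $b\in(0,1/2]$ with $(1-\frac32b^2)(1-b)^2\ge1/q$, and let $t_j:=b^{j+1}$ for $j\ge0$. Choose increasing positive integers $K_j$ such that $\varepsilon_k\le t_{j+1}/2$ whenever $k>K_j$. Put $\eta_j:=\frac12t_je^{-K_j^2}$.

**The instance.** Let $h(y):=y^2/2$ and $c(x):=1-x^2/2$. Then $(h\circ c)'=-p$, where $p(x):=x-x^3/2$. On $[0,b]$ we have $1-\frac32b^2\le p'\le1$.

Let $g$ have domain $[0,b]$, be continuous there with $g(0)=0$, and have slope $p(t_j)+\eta_j$ on $(t_{j+1},t_j)$. These slopes are positive and decrease with $j$, so $g$ is convex and $\inf g=0$. Start at $x_0=b$.

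**Part (a).** On $(t_{j+1},t_j]$ we have $\omega(x)\ge p(t_j)-p(x)+\eta_j\ge\eta_j$. The function $F$ is strictly increasing, its only stationary point is $0$, and $F^*=1/2$. Moreover,
$$F(t_j)-F^*\ge\int_{t_{j+1}}^{t_j}\big(p(t_j)-p(x)\big)\,dx\ge\big(1-\tfrac32b^2\big)\frac{(1-b)^2t_j^2}2\ge\frac{t_j^2}{2q}.$$
The function $F(x)-x^2/(2q)$ is concave on each interval $[t_{j+1},t_j]$. The growth inequality therefore extends from the nodes to all of $[0,b]$.

**Part (b).** By (5.1), $\mu_k$ is bounded above and $\mu_k\ge\rho_{\min}/\sqrt2$. By (5.2) and (5.3), the iterates are nonincreasing and $\omega(x_k)\to0$. The lower bounds on $\omega$ force $x_k\to0$, so $\Delta_\infty=1/2$.

Fix $j$ and let $e_k:=(t_j-x_k)_++\eta_j$, so that $e_0=\eta_j$. If $x_{k+1}\ge t_j$, then $e_{k+1}\le e_k$.

Otherwise, every subgradient of $g$ at $x_{k+1}$ is at most $p(t_j)+\eta_j$. The smooth part of $\bar F_{k,\mu_k}$ has derivative $-p(x_k)-(x_k^2+\mu_k)(x_k-x_{k+1})$ at that point. The second condition in (5.1) therefore implies
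$$(1-\theta)\mu_k(x_k-x_{k+1})\le p(t_j)+\eta_j-p(x_k)\le e_k .$$

In both cases $e_{k+1}\le Ce_k$, where $C:=1+\sqrt2/((1-\theta)\rho_{\min})$. Hence $x_k\ge t_j-C^k\eta_j$ for all $j$ and $k$. If $K_j\ge\log C$ and $K_{j-1}<k\le K_j$, we conclude that $x_k\ge t_j/2\ge\varepsilon_k$. This covers all sufficiently large $k$. ∎
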